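# THE COMPLEXITY OF MULTISTAGE STOCHASTIC PROGRAMS WITH RANDOM RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multistage stochastic linear programs whose constraints depend affinely on independent, uniformly distributed parameters. For programs with complete recourse and positive costs, choosing between two first-stage decisions whose expected recourse costs differ by at least 1 is complete for exponential time with polynomially many counting quantifiers. With fixed recourse the same task needs only polynomial space. For programs with bounded variables and fixed recourse after the second stage, feasibility is coNEXP-complete, and one random matrix entry suffices. We also determine the complexity of feasibility for bounded programs with random recourse in every stage.

## 1. Introduction

In the basic form of Dantzig's programming under uncertainty [7], only the right-hand sides are random. Walkup and Wets [23] allowed the recourse matrix $W$ to be random as well. They showed that the equivalent deterministic problem stays convex, and that under their $W$-condition a decision which is almost surely feasible is feasible throughout the support. They regarded these facts as a first step towards computation. We ask how much of the computational theory of fixed recourse survives when $W$ is random. We pose the question for the $h$-stage program

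$$
\begin{aligned}
&\text{minimize } E[q_1x_1+\cdots+q_hx_h],\\
&W_1x_1=p_1,\\
&T_t(\xi_t)x_{t-1}+W_t(\xi_t)x_t=p_t(\xi_t),\qquad t=2,\dots,h,\\
&x_1,\dots,x_h\ge0,
\end{aligned}
\tag{1.1}
$$

where the $\xi_t$ are independent and uniform on cubes and enter the data affinely. The number of stages is part of the input unless we say otherwise. Precise definitions are in §2.

In §3 we study feasibility when all variables are bounded. With fixed recourse this is decided by one linear program of exponential size. If $W_2$ may be random, the problem becomes coNEXP-complete. Hardness needs only one random matrix entry, correlated with the right-hand side, and stages of constant size. Under the exponential time hypothesis, the running time must then be doubly exponential in $h$. When every $W_t$ may be random, infeasibility is complete for a class defined by real existential and Boolean universal quantifiers. For each fixed $h\ge2$ it is complete for the existential theory of the reals.

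In §4 we remove every difficulty about feasibility by assuming complete recourse and positive costs. The task is to say which of two first-stage decisions has the smaller expected recourse cost, given that the two costs differ by at least 1. With fixed recourse, polynomial space suffices. Our main result is that with random recourse the task is complete for exponential time with polynomially many counting quantifiers. In particular, it is hard for the entire exponential-time hierarchy. It also requires Boolean circuits of exponential size, and this conclusion rests on no unproved hypothesis.

Dyer and Stougie [8], as corrected by Hanasusanto, Kuhn and Wiesemann [11], proved #P-hardness for two stages. The latter authors also gave evidence that random recourse is harder than fixed recourse. In [8], PSPACE-hardness is proved for a multistage model whose probabilities depend on the decisions. Related robust and parametric problems are treated in [3], [5], [18], and PSPACE-completeness of combinatorial multistage problems is shown in [10]. We know of no earlier lower bound beyond deterministic exponential time for feasibility or approximate optimization in (1.1). The older devices that we use are credited where they appear.

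Our lower bounds concern the worst case and exploit very rare events. In §4 the error is additive, and the expected costs can be doubly exponentially large. There is thus no conflict with sampling bounds that depend on the variance of the cost, such as those of [22].

## 2. Statement of the problem

In (1.1) each $\xi_t$ is uniform on a unit cube, and $\xi_2,\dots,\xi_h$ are independent. The entries of $T_t,W_t,p_t$ are affine functions of $\xi_t$ with rational coefficients, so entries of the same stage may be correlated. The $q_t$ are fixed and rational. The decision $x_t\in R^{n_t}$ is a Borel function of $\xi_2,\dots,\xi_t$, and the constraints must hold almost surely. The recourse is *fixed* if every $W_t$ is constant.

We write $L$ for the bit length of the data, with all matrices written out in full. The *width* is the largest number of variables, constraints or random parameters in one stage. The symbol $\mathrm{poly}$ stands for a suitable polynomial in the length of the input at hand, and $|\cdot|$ is the maximum norm.

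We use two kinds of program. A program has *complete recourse* if, for every $t\ge2$ and every $\xi$ in the cube, the columns of $W_t(\xi)$ positively span the whole space. A program is *bounded* if it requires $x_t\in[0,1]^{n_t}$ for all $t$. In bounded programs we allow inequalities and do not list their slack variables. Both kinds satisfy the $W$-condition in every stage, by Theorem 3.12(ii) and Corollary 3.13 of [23].

For a bounded program, let $K_1$ be the polytope defined by the first stage, and put $K_{h+1}=[0,1]^{n_h}$. For $t=h,\dots,2$, let $K_t(\xi)$ be the set of $x_{t-1}\in[0,1]^{n_{t-1}}$ for which stage $t$, with $\xi_t=\xi$, has a solution $x_t\in K_{t+1}$. Put

$$K_t=\bigcap_\xi K_t(\xi).\tag{2.1}$$

**Proposition 2.2.** *In a bounded program the sets $K_t(\xi)$ and $K_t$ are compact and convex, and $x_1$ extends to a feasible policy if and only if $x_1\in K_1\cap K_2$. If $W_t$ is constant, the intersection (2.1) may be restricted to the vertices of the cube.*

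*Proof.* Compactness and convexity follow by backward induction. If $x_{t-1}\in K_t$, take for $x_t$ the solution of least Euclidean norm in $K_{t+1}$. This defines a Borel policy.

Conversely, suppose that a feasible policy has $x_t\in K_{t+1}$ almost surely. By independence, for almost every history we have $x_{t-1}\in K_t(\xi)$ for almost every $\xi$. The set of such $\xi$ is closed, so it is the whole cube. Hence $x_{t-1}\in K_t$ almost surely.

Finally, if $W_t$ is constant, then $\{\xi\mid x\in K_t(\xi)\}$ is convex for each $x$. ∎

This is the multistage form of Theorems 3.7 and 3.14 of [23]. It shows that feasibility of a bounded program with fixed recourse is decided by a linear program on the tree of vertex scenarios. This takes time $2^{\mathrm{poly}}$ in general, and time $2^{O(h)}L^{O(1)}$ for bounded width.

Besides PSPACE and nondeterministic exponential time, NEXP, we need three complexity classes. All reductions are polynomial-time and many-one.

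The class $\exists\mathbb R$ consists of the languages reducible to the truth of existential sentences over the real numbers [20]. The class $\mathrm{MA}\exists\mathbb R$ is defined in the same way from the *mixed sentences*

$$\exists a_1\in R^k\ \ \forall b_1\in\{0,1\}\ \cdots\ \exists a_\ell\in R^k\ \ \forall b_\ell\in\{0,1\}:\ \psi(a,b),\tag{2.3}$$

where $\psi$ is a quantifier-free formula of ordered rings and $k,\ell$ are part of the input. It is the version, for binary inputs and without real constants, of a class of Cucker and Briquel [6].

The third class corresponds to threshold machines [17] with exponential time and polynomially many thresholds.

**Definition 2.4.** A language belongs to CEXP if it can be decided as follows. For an input $w$, let $a_1,\dots,a_\ell$ range over $\{0,1\}^n$, where $\ell=\mathrm{poly}$ and $n=2^{\mathrm{poly}}$. A bit $\chi_\ell(a_1,\dots,a_\ell)$ and integers $\theta_t(a_1,\dots,a_{t-1})\in[0,2^n+1]$ are computable from $w$ and their arguments in time $2^{\mathrm{poly}}$. Recursively, $\chi_{t-1}(a_1,\dots,a_{t-1})=1$ if and only if at least $\theta_t$ strings $a_t$ give $\chi_t=1$. The input is accepted if $\chi_0=1$.

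The thresholds $1$ and $2^n$ give the quantifiers $\exists$ and $\forall$. Thus CEXP contains NEXP, coNEXP and every level of the exponential-time hierarchy. It is contained in exponential space. A problem with a promise is said to belong to a class if some language of the class answers all the promised instances correctly.

We use three known facts. For the first two see [2, Chapters 13 and 14]. In both, the polynomials have degree at most $d\ge2$ and integer coefficients of at most $\tau$ bits. The third is Hoffman's bound with the usual estimate of determinants [21, Chapter 10].

(F1) Solvability of $s$ polynomial equations and inequalities in $k$ real variables is decidable in time $(sd)^{O(k)}\tau^{O(1)}$. A solvable system has a solution of norm at most $2^{\tau d^{O(k)}}$.

(F2) If a subset of $R$ is defined by a prenex formula with quantifier blocks of $k_1,\dots,k_j$ variables, then each of its nonzero boundary points $a$ satisfies $\bigl|\log|a|\bigr|\le\tau d^{O(k_1)\cdots O(k_j)}$.

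(F3) If a solvable rational system of linear inequalities has bit length $\Lambda$, then a point violating each inequality by at most $\nu$ is within distance $2^{\Lambda^{O(1)}}\nu$ of a solution.

## 3. Feasibility sets

A *tail* is a bounded program with its first stage removed. It *represents* its set $K_2$, and its *length* is its number of stages. A tail is *plain* if each stage has one scalar random parameter, which occurs only in $p_t$.

We begin with three ways of building tails. The third is the doubling device of Savitch [19] and of Fischer and Rabin [9].

**Lemma 3.1.** *Let $C$ and $D$ be represented by tails.*

(i) *For a rational polytope $P$, the set of $x$ in the unit cube with $(x,y)\in P$ for some $y\in C$ is represented by prefixing one deterministic stage.*

(ii) *The product $C\times D$ is represented by running the two tails side by side.*

(iii) *If $C\subset[0,1]^k\times[0,1]^k$ is viewed as a relation, its $2^r$-fold composition is represented by prefixing $2r$ plain stages of width $O(k)$.*

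*Each operation takes plain tails to plain tails.*

*Proof.* Part (i) is immediate. In (ii), pad the shorter tail at its end with empty stages. By (2.1), the two tails may share their random parameters.

For (iii), consider the stage which, given $(z',z'')$, must choose $z\in C$ with

$$|z-z'|\le\xi,\qquad |z-z''|\le1-\xi .$$

The values $\xi=0$ and $\xi=1$ force $z',z''\in C$. Conversely, if $z',z''\in C$, then $z=(1-\xi)z'+\xi z''$ is a solution. So this stage represents $C\times C$ with only one copy of the tail. One application of (i) gives $C\circ C$, and we repeat $r$ times. ∎

The next lemma combines this doubling with the folding construction of Ben-Tal and Nemirovski [4].

**Lemma 3.2.** *Let $s\ge1$ and $\delta=4^{-2^s}$. There is a polytope $O\subset[0,1]^2$ that contains every point $(u,u^2)$ with $0\le u\le1$, and whose points $(u,U)$ all satisfy $U\ge u^2-\delta$. The set*

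$$\hat O=\{(\lambda,\lambda z)\mid 0\le\lambda\le1,\ z\in O\}$$

*is represented by a plain tail of length $O(s)$ and constant width.*

*Proof.* Relate points $(u,U)$ and $(u',U')$ of the unit square when

$$u/2\le u'\le1-u/2,\qquad U'=u'-u/2+U/4.$$

Then $(u',U')$ lies on the segment joining $(u/2,\,U/4)$ and $(1-u/2,\,1-u+U/4)$. These two endpoint maps carry the arc $U=u^2$ onto its two halves, and each divides $u^2-U$ by 4. The function $u^2-U$ is convex and is at most 1 on the square. Hence the image $O$ of the square under $2^s$ applications of the relation has both required properties.

To obtain $\hat O$, multiply all constant terms, including the upper bounds, by a variable $\lambda$ that the relation leaves unchanged. Then apply Lemma 3.1. ∎

A *machine* with $d$ registers is a finite list of rules. Rule $e$ consists of a rational box $G_e\subset[0,1]^d$ and a map $F_e:G_e\to[0,1]^d$. The map acts on each coordinate as $u\mapsto\alpha u+\beta$, with rational $|\alpha|\le2$ and $|\beta|\le1$ depending on the rule and the coordinate.

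A *run* is a sequence $c^0,\dots,c^N$ with $c^j\in G_{e_j}$ and $c^{j+1}=F_{e_j}(c^j)$ for $j<N$. It has *margin* $\eta$ if each such $c^j$ is at distance at least $\eta$ from every box $G_e$ with $e\ne e_j$. Put

$$v(c)=\bigl((c_1,c_1^2),\dots,(c_d,c_d^2)\bigr).$$

The squares serve to detect convex mixtures of different configurations. Matsui [16] uses a parabola for a similar purpose.

**Lemma 3.3.** *Let a machine be given, and let $N=2^r$, $0<\eta\le1$ and $\delta=4^{-2^s}$ satisfy*

$$5d\delta\,(11d/\eta^2)^N\le1/64.\tag{3.4}$$

*There is a set $C\subset[0,1]^{2d+1}$ with the following properties.*

(i) *For every run, $(v(c^0),c^N_1)\in C$.*

(ii) *If a run has margin $\eta$, and $(z,y)\in C$ satisfies $|z-v(c^0)|\le\delta$, then $|y-c^N_1|\le1/8$.*

*The set $C$ is represented by a plain tail of length $O(r+s)$ whose width depends only on the machine. The tail is computable in time polynomial in $r$, $s$ and the size of the machine.*

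*Proof.* Let $\tilde F_e$ act on each pair of coordinates by

$$(u,U)\mapsto(\alpha u+\beta,\ \alpha^2U+2\alpha\beta u+\beta^2).$$

This map is affine, and $\tilde F_e(v(c))=v(F_e(c))$. Let $\mathcal R$ consist of the pairs $(z,z')\in O^d\times O^d$ that are convex combinations

$$(z,z')=\sum_e\lambda_e\,(z_e,\tilde F_e(z_e)),$$

where $z_e\in O^d$ and the vector of $u$-coordinates of $z_e$ lies in $G_e$. In the variables $\lambda_e$ and $\lambda_ez_e$, these conditions are linear constraints together with memberships in $\hat O$.

Let $C$ consist of the $(z,y)$ such that the $N$-fold composition of $\mathcal R$ relates $z$ to a point whose first coordinate is $y$. Lemmas 3.1 and 3.2 supply the tail, and (i) is clear.

For (ii), introduce the affine function

$$D_c(z)=\sum_{i=1}^d\bigl(U_i-2c_iu_i+c_i^2+\delta\bigr).$$

On $O^d$ its $i$th term is at least $(u_i-c_i)^2$. Let $c,c'$ be consecutive points of the run, let $(z,z')\in\mathcal R$, and put $\kappa=11d/\eta^2$.

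If $e$ is the rule used at $c$, then $\tilde F_e$ multiplies each expression $U_i-2c_iu_i+c_i^2$ by the corresponding $\alpha^2$. Hence

$$D_{c'}(\tilde F_e(z_e))\le4D_c(z_e)+d\delta.$$

For any other rule, $D_c(z_e)\ge\eta^2$, while $D_{c'}(\tilde F_e(z_e))\le11d$. Averaging over $e$ gives

$$D_{c'}(z')\le\kappa D_c(z)+d\delta .$$

Initially $D_{c^0}(z)\le4d\delta$. After $N$ steps the value is at most $5d\delta\kappa^N\le1/64$, and this bounds $(y-c^N_1)^2$. ∎

We simulate Turing machines by the usual encoding of stacks as real numbers [14]. Register 1 holds the control state. The accepting state is 1, the rejecting state is 0, and the other states are equally spaced in $(0,1/2]$. In the two halting states the rule is the identity.

Every other register holds a stack of bits as its binary expansion. Each nonhalting state inspects one stack and has two rules, according as that register lies in $[0,1/2]$ or in $[1/2,1]$. Pushing a bit $b$ is $u\mapsto(u+b)/2$, and popping it is $u\mapsto2u-b$. Two stacks hold the tape, with blank tape coded by $0101\cdots$. Any further stacks are *input stacks* and are only popped. They may start with arbitrary numbers in $[0,1]$, and every choice of binary expansions of these numbers determines a run.

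Suppose a stack starts as at most $N$ bits followed by $0101\cdots$. During $N$ steps it remains a string of at most $2N$ bits followed by $0101\cdots$. Its distance from $1/2$ is therefore at least

$$\eta=2^{-2N-2}.\tag{3.5}$$

We always use this $\eta$, with $N$ larger than the size of the machine and the length of the coded input. Then distinct states are at least $\eta$ apart, and (3.4) holds for some $s=O(r)$.

**Theorem 3.6.** *Feasibility of bounded programs in which $W_3,\dots,W_h$ are constant is coNEXP-complete. It remains so under all of the following restrictions:*

(i) *the width is at most an absolute constant;*

(ii) *each stage has one scalar random parameter;*

(iii) *apart from right-hand sides, the only random coefficient is one entry of $W_2$.*

*Proof.* *Hardness.* Fix a nondeterministic Turing machine for a NEXP-complete language, and let $w$ be an input. Simulate it with one input stack, which supplies the nondeterministic choices. Take $N=2^r$, with $r=\mathrm{poly}$, larger than the running time of the simulation. Let $C$ be given by Lemma 3.3.

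The first stage is empty. The second stage observes $\xi\in[0,1]$ and chooses $(z,y)$. It fixes the first three pairs of coordinates of $z$ at the values given by the initial state and tape. On the last pair $(u,U)$ and on $y$ it imposes

$$u=\xi,\qquad U-\xi u=0,\qquad y\le1/2.\tag{3.7}$$

The remaining stages are the tail for $C$. Thus $z=v(c^0)$, where the input stack of $c^0$ holds $\xi$.

If $w$ is not accepted, then for every $\xi$ there is a run with $c^N_1\le1/2$. By Lemma 3.3(i) the program is feasible.

If $w$ is accepted, let $\xi$ consist of an accepting sequence of choices followed by $0101\cdots$. The run has margin $\eta$ and ends with $c^N_1=1$. Lemma 3.3(ii) forces $y\ge7/8$, contrary to (3.7). By Proposition 2.2 the program is infeasible.

*Membership.* By Proposition 2.2, $K_3$ is the projection of a polytope with an explicit description of size $2^{\mathrm{poly}}$. By Helly's theorem, the program is infeasible if and only if

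$$K_1\cap K_2(\xi^0)\cap\dots\cap K_2(\xi^{n_1})=\emptyset$$

for some $\zeta=(\xi^0,\dots,\xi^{n_1})$. By Farkas' lemma this says that a certain system $M(\zeta)\mu=b$, $\mu\ge0$, is solvable. The system has size $2^{\mathrm{poly}}$ and is affine in $\zeta$, which has only polynomially many coordinates.

Guess the row and column sets of a nonsingular submatrix that determines a basic solution. By Cramer's rule, the guess is correct at $\zeta$ exactly when $\zeta$ satisfies a system of $2^{\mathrm{poly}}$ polynomial conditions of degree and bit size $2^{\mathrm{poly}}$. These polynomials can be computed by interpolation in time $2^{\mathrm{poly}}$. By (F1), the existence of such a $\zeta$ in its cube is decided in time $2^{\mathrm{poly}}$. Hence infeasibility belongs to NEXP. ∎

We now allow all the recourse matrices to be random. The proof of the next theorem is in Appendix A.

**Theorem 3.8.** *Infeasibility of bounded programs is $\mathrm{MA}\exists\mathbb R$-complete. For each fixed $h\ge2$ it is $\exists\mathbb R$-complete. Both statements remain true when all $T_t$ and $p_t$ are constant. For bounded width, feasibility is decidable in time $2^{2^{O(h)}}L^{O(1)}$.*

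The last bound has the right form in $h$.

**Corollary 3.9.** *Under the exponential time hypothesis [12], feasibility of bounded programs satisfying (i)–(iii) of Theorem 3.6 cannot be decided in time $2^{2^{o(h)}}L^{O(1)}$, provided the constant in (i) is large enough.*

*Proof.* Apply the reduction of Theorem 3.6 to a machine for 3-SAT. A formula of length $m$ gives a program with $h=O(\log m)$ and $L=m^{O(1)}$. The stated running time would be $2^{m^{o(1)}}$. ∎

## 4. The complexity of Q(x)

In this section the variables have no upper bounds, the recourse is complete, and every component of every $q_t$ is positive. Let $Q(x)$ be the least expected cost of stages $2,\dots,h$ when $x_1=x$. It is finite, convex and Lipschitz; bounds are given in Appendix B.

An instance of the *comparison problem* consists of such a program and two rational first-stage decisions $x',x''$ with $|Q(x')-Q(x'')|\ge1$. The question is whether $Q(x')>Q(x'')$. Complete recourse and the gap are promised and need not be verified.

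**Theorem 4.1.** *For programs with complete recourse and positive costs, the comparison problem is CEXP-complete. If the recourse is also fixed, the problem belongs to PSPACE.*

The two upper bounds are proved in Appendix B. The lower bound rests on the fact that expected absolute deviation is minimized at a median, and the median of a random bit is its majority value. We nest such medians, using weights that grow rapidly from one level to the next. This use of incentives to evaluate counting quantifiers is akin to the rational proofs of Azar and Micali [1].

Two lemmas are needed. The first replaces the constraints of a plain tail by penalties. Write all its constraints, including the upper bounds, as inequalities. Keep $x_t\ge0$, and subtract a new nonnegative *violation* variable from the left side of every other inequality. Let $\varphi(x)$ be the infimum of the expected sum of the violations when this softened tail starts from $x$. Then $\varphi$ is convex and nonnegative, and it vanishes on the set that the tail represents.

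**Lemma 4.2.** *Let a plain tail of bit length $L$ represent a nonempty set $C$. If $x$ lies in the unit cube at distance at least $\delta$ from $C$, where $0<\delta\le1$, then $\varphi(x)\ge(2^{-2^{\mathrm{poly}}}\delta)^{L+1}$.*

*Proof.* Let the tail have length $k\le L$. By Proposition 2.2, $C$ is the projection of the linear system on the binary tree of scenarios $\xi_t\in\{0,1\}$. By (F3), every assignment of decisions to this tree with initial vector $x$ violates some constraint by at least $\nu=2^{-2^{\mathrm{poly}}}\delta$.

Put $\nu'=2^{-L-1}\nu$. Replace the label on each edge of the tree by an independent random number, uniform on $[0,\nu']$ for the label 0 and on $[1-\nu',1]$ for the label 1. This changes each right-hand side by at most $\nu/2$.

Apply any policy of the softened tail along all paths of the random tree. Almost surely, on at least one of the $2^k$ paths the violations sum to at least $\nu/2$. The labels on any one path have joint density at most $(\nu')^{-k}$. Hence $\nu/2\le2^k(\nu')^{-k}\varphi(x)$, which gives the assertion. ∎

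The second lemma provides the large weights.

**Lemma 4.3.** *Let $\rho\ge4$, let $\zeta$ be uniform on $[0,1]^{\rho+1}$, and put*

$$f(\zeta)=(\zeta_0-\tfrac12)^2+\sum_{j=0}^{\rho-1}(\zeta_{j+1}-\zeta_j^2)^2+\zeta_\rho^2 .$$

*Then $f>0$ everywhere, and $A=E[f^{-\rho-1}]\ge2^{2^\rho}$.*

*Proof.* If all terms but the last vanish, then $\zeta_j=2^{-2^j}$, so the last term is positive.

Put $\gamma=2^{-2^\rho}$. With probability $\gamma^{\rho+1}$ we have $0\le\zeta_j-2^{-2^j}\le\gamma$ for all $j$. On this event $f\le4(\rho+2)\gamma^2\le\gamma^{3/2}$. Therefore $A\ge\gamma^{-(\rho+1)/2}\ge1/\gamma$. ∎

*Proof of hardness in Theorem 4.1.* Take a language as in Definition 2.4 and an input $w$.

*Step 1: strict majorities.* Lengthen the strings from $n$ to $n+3$ bits. At level $t$, use $2\cdot2^n$ of the new strings to represent each old string twice. Declare $2^{n+2}-2\theta_t+1$ of the remaining strings true and the rest false. Give every leaf below a declared string the declared value.

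If $m$ old strings were true, the number of true new strings exceeds half of the total by $2(m-\theta_t)+1$. This number is never zero, and it is positive exactly when $m\ge\theta_t$. After renaming $n$, we may therefore assume that, for all $a_1,\dots,a_{t-1}$ and uniformly random $a_t$,

$$\Pr\{\chi_t=\chi_{t-1}\}\ge\tfrac12+2^{-n}.\tag{4.4}$$

Take a machine with $\ell$ input stacks, initially holding $\omega_1,\dots,\omega_\ell$. It reads the first $n$ bits $a_t$ of each $\omega_t$ and halts in the state $\chi_\ell(a_1,\dots,a_\ell)$. It has polynomial size and needs at most $N=2^r$ steps, where $r=\mathrm{poly}$ and $N\ge n$. Let $c^0$ be its initial configuration. Let $C$ and $\delta$ be given by Lemma 3.3 and (3.5), and let $\varphi$ belong to the softened tail for $C$.

Call $\omega\in[0,1)$ *good* if the fractional part of $2^j\omega$ is at distance at least $\eta$ from $1/2$ for $0\le j\le N$. A uniform $\omega$ fails to be good with probability at most $2(N+1)\eta\le2^{-n-1}$. If all $\omega_t$ are good, the run has margin $\eta$. Lemmas 3.3 and 4.2 then give a number $\varepsilon=2^{-2^{\mathrm{poly}}}$ such that

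$$\varphi(v(c^0),\chi_\ell)=0,\qquad \varphi(v(c^0),y)\ge\varepsilon\quad\text{if } y\in[0,1],\ |y-\chi_\ell|\ge\tfrac14.\tag{4.5}$$

For arbitrary $\omega_t$, good or not, $\varphi(v(c^0),\cdot)$ vanishes at 0 or at 1.

*Step 2: the program.* All variables have cost 1. A *free* variable is a difference of two nonnegative variables, so in effect it costs its absolute value. Quantities needed later are copied from stage to stage into free variables. The first stage chooses $y_0=x\in[0,1]$ and its complement $1-x$. Three groups of stages follow.

(a) For $t=1,\dots,\ell$, a stage observes a uniform $\omega_t$ and sets free variables $u_t=\omega_t$ and $U_t=\omega_tu_t$. It chooses $y_t,d_t^+,d_t^-\ge0$ with $y_t-y_{t-1}=d_t^+-d_t^-$, and it records the free variable $e_t=d_t^++d_t^-$.

(b) The softened tail for $C$ starts from $(v(c^0),y_\ell)$. Its violations are accumulated in a free variable, whose final value is $e_{\ell+1}$.

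(c) Put $Z_{\ell+1}=e_{\ell+1}$ and $e_0=0$. For $t=\ell,\ell-1,\dots,0$, a stage observes a fresh $\zeta$ as in Lemma 4.3 and solves, in free variables,

$$g_0=Z_{t+1},\qquad f(\zeta)g_j=g_{j-1}\quad(1\le j\le\rho+1),\qquad Z_t=g_{\rho+1}+e_t .$$

Each product of a monomial of $f$ with $g_j$ is formed by at most four equations $g'=\zeta_ig$ in new free variables. Thus the recourse matrix is affine in $\zeta$.

The recourse is complete. In (a) and (b), the equations can be solved in order for arbitrary right-hand sides, since each has its own free variable or its own pair of nonnegative variables with opposite signs. In (c), for arbitrary right-hand sides, eliminating the products leaves equations $f(\zeta)g_j=g_{j-1}+\text{constant}$. These are solvable because $f>0$.

*Step 3: the cost.* Apart from the copies of the $e_t$, the variables in (c) are linear functions of $e_1,\dots,e_{\ell+1}\ge0$ with nonnegative random coefficients. These coefficients are independent of (a) and (b). The conditional expected cost of these variables is therefore $\sum_{t=1}^{\ell+1}A_te_t$, where $A_t$ is the expected cost generated by one unit of $Z_t$. One unit of $Z_{t+1}$ contributes $f^{-\rho-1}$ to $Z_t$. By independence,

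$$A_0=1,\qquad A_{t+1}\ge A\,A_t.\tag{4.6}$$

Define functions $\Phi_t$ on $[0,1]$, depending on $\omega_1,\dots,\omega_t$, by

$$
\begin{aligned}
\Phi_\ell(y)&=A_{\ell+1}\,\varphi(v(c^0),y),\\
\Phi_{t-1}(y)&=E_{\omega_t}\min_{0\le y'\le1}\bigl[A_t|y'-y|+\Phi_t(y')\bigr].
\end{aligned}
\tag{4.7}
$$

Then $\Phi_0(x)$ is the infimum of $E\sum A_te_t$ over all policies. The restriction $y_t\le1$ loses nothing. Indeed, replacing every $y_t$ by $\min(y_t,1)$ increases no difference $|y_t-y_{t-1}|$. Nor does it increase $\varphi(v(c^0),y_\ell)$, which is convex and nonnegative and has a zero in $[0,1]$.

We claim that there is a number $P=2^{\mathrm{poly}}$, independent of $\rho$, with

$$\Phi_0(x)\le Q(x)\le\Phi_0(x)+P.\tag{4.8}$$

The first inequality holds because the omitted costs are nonnegative. For the second, take a policy with $y_t\in[0,1]$ and $e_t=|y_t-y_{t-1}|$ for $t\le\ell$ that attains $\Phi_0(x)$ to within 1. Compare it with the policy that keeps $y_t=x$ and sets the original variables of the tail to zero. The comparison shows that $E\,e_{\ell+1}\le2^{\mathrm{poly}}$. Every variable whose cost was omitted has absolute value at most $2^{\mathrm{poly}}(1+e_{\ell+1})$. The number of these variables is polynomial and independent of $\rho$. This proves (4.8).

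By Lemma 4.3 we can now choose $\rho=\mathrm{poly}$ so that

$$A\ge\max\{1/\varepsilon,\ 2^{n+2}(P+2)\}.$$

The whole program is computable from $w$ in polynomial time.

*Step 4: the medians.* Say that a function $\Phi$ *points to 1 with strength* $a$ if

$$\Phi(y)-\Phi(y')\ge a(y'-y)\qquad\text{for } 0\le y\le y'\le\tfrac34 .$$

Say that it *points to 0 with strength* $a$ if $\Phi(1-\cdot)$ points to 1 with strength $a$. We show by backward induction that, when $\omega_1,\dots,\omega_t$ are good, $\Phi_t$ points to $\chi_t$ with strength $A_t$.

For $t=\ell$, convexity and (4.5) give strength $4\varepsilon A_{\ell+1}\ge A_\ell$.

Assume the assertion for $t$, and let $\omega_1,\dots,\omega_{t-1}$ be good. By symmetry suppose $\chi_{t-1}=1$. Let $H(y)$ be the minimum in (4.7). For every $\omega_t$, the function $H$ is Lipschitz with constant $A_t$.

Suppose that $\omega_t$ is good and $\chi_t=1$. Raising any $y'<3/4$ to $3/4$ then does not increase the bracket in (4.7). Hence $H(y)=\text{constant}-A_ty$ on $[0,3/4]$. By (4.4), this case has probability at least $\frac12+2^{-n-1}$. Taking expectations, $\Phi_{t-1}$ points to 1 with strength $2^{-n}A_t$, which is at least $A_{t-1}$ by (4.6). This completes the induction.

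Its last step shows that $\Phi_0$ points to $\chi_0$ with strength $2^{-n}A_1\ge4(P+2)$. With (4.8) we obtain

$$
\begin{aligned}
\chi_0=1&\ \Longrightarrow\ Q(x)\ge Q(\tfrac34)+2\quad\text{for } 0\le x\le\tfrac12,\\
\chi_0=0&\ \Longrightarrow\ Q(x)\ge Q(\tfrac14)+2\quad\text{for } \tfrac12\le x\le1.
\end{aligned}
\tag{4.9}
$$

Thus comparing $x'=1/4$ with $x''=3/4$ decides whether $w$ is accepted. ∎

**Corollary 4.10.** *There is a constant $c>0$ with the following property. For all large $L$, a Boolean circuit that solves the comparison problem on all instances of length at most $L$ has at least $2^{L^c}$ gates. The same bound holds for circuits that find a first-stage decision with total expected cost within 1 of the optimum, for programs with complete recourse and positive costs.*

*Proof.* We use Kannan's diagonalization [13]. For each large $k$, take the lexicographically first Boolean function of $k$ variables that has no circuit with at most $2^{k/2}$ gates. The resulting language is defined by a fixed number of quantifiers $\exists$ and $\forall$ over strings of length $2^{O(k)}$, so it belongs to CEXP. Theorem 4.1 reduces it to comparison problems of length $k^{O(1)}$, which gives the first assertion.

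In these programs the first-stage cost is constant. By (4.9), every decision within 1 of the optimum lies strictly on the side of $1/2$ that contains $\chi_0$. This gives the second assertion. ∎

## Appendix A. Proof of Theorem 3.8

The upper bounds come from applying Helly's theorem at each stage, as is done for semi-infinite programs in [15]. Let $V_t$ be the set of pairs $(\alpha,\beta)$ such that $\alpha x<\beta$ for all $x\in K_t$.

**Lemma A1.** *Let $2\le t\le h$. Then $(\alpha,\beta)\in V_t$ if and only if there are points $\xi^i$ of the cube and pairs $(\alpha^i,\beta^i)\in V_{t+1}$, $0\le i\le n_{t-1}$, for which the following linear system in $x$ and the $y^i$ has no solution:*

(i) *$x$ and the $y^i$ lie in their unit cubes, and $\alpha x\ge\beta$;*

(ii) *each $(x,y^i)$ satisfies the constraints of stage $t$ at $\xi^i$;*

(iii) *$\alpha^iy^i\le\beta^i$ for each $i$.*

*Proof.* A point $x\in K_t$ with $\alpha x\ge\beta$ extends to a solution of every such system. This proves sufficiency.

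Conversely, let $(\alpha,\beta)\in V_t$. The compact convex sets $K_t(\xi)\cap\{\alpha x\ge\beta\}$ have empty intersection. By Helly's theorem some $n_{t-1}+1$ of them have empty intersection, and this gives the $\xi^i$.

The polytope $D$ of tuples $(y^i)$ that satisfy (i) and (ii) for some $x$ is then disjoint from $K_{t+1}\times\dots\times K_{t+1}$. If $D$ is empty, take every $(\alpha^i,\beta^i)=(0,1)$. If $K_{t+1}$ is empty, take $(0,-1)$. Otherwise strict separation gives vectors $\alpha^i$ with

$$\min_D\sum_i\alpha^iy^i>\sum_i\max_{y\in K_{t+1}}\alpha^iy .$$

Choose each $\beta^i$ slightly larger than the corresponding maximum. ∎

By separation again, the program is infeasible if and only if $K_1\cap\{\alpha x\le\beta\}$ is empty for some $(\alpha,\beta)\in V_2$. Membership in $V_{h+1}$ is also the insolvability of a linear system. By Farkas' lemma, each of these insolvability statements is an existential condition of bounded degree.

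In Lemma A1, code the index $i$ by universally quantified bits, and copy $(\alpha^i,\beta^i)$ into new existential variables. The formula for $V_t$ then contains the formula for $V_{t+1}$ only once. We obtain a mixed sentence of polynomial length, so infeasibility belongs to $\mathrm{MA}\exists\mathbb R$.

If instead we write out the conjunction over $i$, we obtain an existential system of size $L^{O(h)}$. For fixed $h$ this gives membership in $\exists\mathbb R$. For bounded width the system has $2^{O(h)}$ variables and constraints, and (F1) gives the stated running time.

For the lower bounds we need a normal form.

**Lemma A2.** *Every mixed sentence can be transformed in polynomial time into an equivalent one in which the real variables range over $[0,1]$ and the quantifier-free part is $f=0$. Here $f$ is a nonnegative rational polynomial of degree at most 8. An existential sentence can be so transformed into an existential sentence.*

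*Proof.* By adding innermost existential variables in the standard way [20], replace $\psi$ by a conjunction of equations of degree at most 2. Expanding the Boolean quantifiers gives an existential system in $2^{\mathrm{poly}}$ variables. By (F1), all real variables may be restricted to $[-1/\gamma,1/\gamma]$, where $\gamma=2^{-2^{2^r}}$ and $r=\mathrm{poly}$.

The number $\gamma$ has a short mixed definition. Let $\Sigma_0(x,y)$ be the formula $y=x^2$, and let $\Sigma_{j+1}(x,y)$ be

$$\exists m\ \forall b\in\{0,1\}\ \exists x',y':\quad (x',y')=(1-b)(x,m)+b(m,y)\ \wedge\ \Sigma_j(x',y'),$$

with all real variables in $[0,1]$. Then $\Sigma_r(1/2,y)$ holds exactly when $y=\gamma$.

Introduce $\gamma$ as an outermost existential variable subject to this condition. Substitute $(2a-1)/\gamma$ for each original real variable $a$, and clear denominators. Pass to prenex form, and let $f$ be the sum of the squares of the resulting equations, which have degree at most 4.

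For an existential sentence, $\gamma=2^{-2^r}$ suffices, and it is defined by $r$ squarings. ∎

In the constructions below we may let the data be polynomials of bounded degree in $\xi_t$. To return to affine data, copy the required components of $x_{t-1}$ and the constant 1 into stage $t$, and form all products by equations $y'=\xi_{t,i}\,y$. The new variables stay in $[0,1]$, and only $W_t$ is random. We may also use variables in $[-1,1]$, by an affine substitution.

Take a sentence (2.3) in the normal form of Lemma A2. Define compact subsets of unit cubes by

$$S_\ell=\{H\mid f(H)=0\},\qquad S_{t-1}=\{H\mid (H,a,0),(H,a,1)\in S_t\text{ for some }a\}.$$

The set $S_0$ lies in a one-point space, and it is nonempty exactly when the sentence is true.

We build a tail whose decision at step $t$ is a polynomial $P_t$ on the cube containing $S_t$. It has degree at most 4 and coefficients in $[-1,1]$. The initial vector is a constant $P_0$. Step $t$, for $1\le t\le\ell$, observes a uniform $\xi=(H,a)$ and requires

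$$P_t(H,a,0)+P_t(H,a,1)\le P_{t-1}(H).\tag{A3}$$

A last step observes a uniform $H$ and requires $P_\ell(H)+f(H)\ge0$. These constraints are linear in the coefficients. Let $\mathcal K_t$ be the set of $P_t$ from which the remaining steps are feasible. It is compact and convex, and it contains 0.

**Lemma A4.** *Every $P\in\mathcal K_t$ is nonnegative on $S_t$. If $P$ has degree at most 4 and is positive on $S_t$, then $\lambda P\in\mathcal K_t$ for all sufficiently small $\lambda>0$.*

*Proof.* We use backward induction. For $t=\ell$ the first assertion is clear. The second holds because $f$ has a positive lower bound on the compact set where $P\le0$.

The first assertion passes from $t$ to $t-1$ by (A3) and Proposition 2.2. For the second, let $P$ be positive on $S_{t-1}$. Fix $(H,a)$ and put $z_b=(H,a,b)$. We find a polynomial $P'$, positive on $S_t$, with

$$P'(z_0)+P'(z_1)<P(H).$$

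If $z_0,z_1\in S_t$, then $P(H)>0$, and the constant $P(H)/3$ will do. Otherwise suppose, by symmetry, that $z_0\notin S_t$. Take

$$P'(z)=1+M\bigl(\|z-z_0\|_2^2-\epsilon\bigr)\|z-z_1\|_2^2,$$

with $\epsilon>0$ smaller than the squared Euclidean distance from $z_0$ to $S_t$. Then $P'\ge1$ on $S_t$, and $P'(z_0)+P'(z_1)=2-M\epsilon$. So it suffices to take $M$ large.

The strict inequality persists near $(H,a)$. By compactness, finitely many polynomials $P'$ serve for all $(H,a)$. For small $\lambda$, all the $\lambda P'$ lie in $\mathcal K_t$, and hence $\lambda P\in\mathcal K_{t-1}$. ∎

The set of $\sigma\in[0,1]$ with $-\sigma\in\mathcal K_0$ is thus an interval $[0,\sigma^*]$, and $\sigma^*>0$ exactly when the sentence is false. This interval is defined by a formula of polynomial length and bounded degree. By (F2), either $\sigma^*=0$ or $\sigma^*\ge2^{-2^{2^r}}$, for a suitable $r=\mathrm{poly}$.

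The relation $y\ge x^2$ on the unit square is represented by the single stage

$$y\ge2\xi x-\xi^2.\tag{A5}$$

By Lemma 3.1, a tail of polynomial size represents its $2^r$-fold composition, which is $y\ge x^{2^{2^r}}$. Run this tail from $(1/2,\sigma)$, side by side with the preceding tail from $P_0=-\sigma$, and let the first stage choose $\sigma$. The program is infeasible exactly when the sentence is true. This proves $\mathrm{MA}\exists\mathbb R$-hardness.

Finally, by Lemma A2 it is $\exists\mathbb R$-hard to decide whether a nonnegative polynomial $f$ of degree at most 8 has a zero in the unit cube. By (F2), its minimum is either 0 or at least $2^{-2^r}$, with $r=\mathrm{poly}$. Let the first stage choose $\sigma_0=1/2$ and $\sigma_1,\dots,\sigma_r\in[0,1]$. Let the second stage impose $\sigma_{j+1}\ge\sigma_j^2$ by means of (A5), together with $\sigma_r\le f(\xi)$. This two-stage program is infeasible exactly when $f$ has a zero. Adding empty stages gives the result for every fixed $h\ge2$. ∎

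## Appendix B. The upper bounds in Theorem 4.1

**Lemma B1.** *A program with complete recourse admits a number $B=2^{2^{\mathrm{poly}}}$ such that, for all $t\ge2$, $\xi$ and $b$, the system $W_t(\xi)y=b$, $y\ge0$, has a solution with $|y|\le B|b|$. With fixed recourse one may take $B=2^{\mathrm{poly}}$.*

*Proof.* At a given $\xi$, choose nonnegative preimages of the coordinate vectors and their negatives. For nearby $\xi$, the convex hull of the images of these preimages still contains a fixed ball about the origin. By compactness some finite $B$ works on the whole cube.

The set of admissible $B$ is defined by a formula with two quantifier blocks, so (F2) gives the first bound. The second follows from Cramer's rule. ∎

Enlarge $B$, without changing its order of growth, so that it also bounds $h$, the dimensions, the norms of the data and of $x',x''$, and the reciprocals of the costs.

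Let $Q_t(x)$ be the least expected cost of stages $t,\dots,h$ when $x_{t-1}=x$, so that $Q_2=Q$ and $Q_{h+1}=0$. By Lemma B1, a residual $b$ in the constraints can be removed by adding to the decision a nonnegative vector of norm at most $B|b|$. Backward induction shows that $Q_t(0)$ and the Lipschitz constant of $Q_t$ are at most $B^{O(h)}$. For the same reason, with a suitable $M=B^{O(h)}$,

$$Q_t(x)=E\min_{y\ge0}\Bigl[q_ty+M\,\bigl|T_t(\xi)x+W_t(\xi)y-p_t(\xi)\bigr|+Q_{t+1}(y)\Bigr].\tag{B2}$$

Since the costs are positive, comparison with $y=0$ shows that a minimizer has $|y|\le B^{O(h)}(1+|x|)$. Starting from $x'$ or $x''$, the successive decisions may therefore be confined to boxes of side $B^{O(h^2)}$. On these boxes the bracket in (B2) is Lipschitz in $(y,\xi)$ with constant $B^{O(h^2)}$.

Restrict $y$ and $\xi$ to uniform grids of sufficiently small mesh $B^{-O(h^2)}$. Measure costs in units of $1/(100h)$ and round down. This gives a recursion in nonnegative integers,

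$$J_t(x)=\Bigl\lfloor\frac1{m_t}\sum_\xi\min_y\bigl[c_t(x,y,\xi)+J_{t+1}(y)\bigr]\Bigr\rfloor,\qquad J_{h+1}=0,\tag{B3}$$

where $m_t$ is the number of grid values of $\xi$ and $c_t$ is the rounded sum of the first two terms in (B2). The errors of the successive stages add, so $J_2/(100h)$ is within $1/4$ of $Q$ at $x'$ and $x''$. It therefore suffices to compare $J_2(x')$ with $J_2(x'')$. All numbers in (B3) have $(L\log B)^{O(1)}$ bits, and $c_t$ is computable in time of the same order.

With fixed recourse $\log B=\mathrm{poly}$, and depth-first evaluation of (B3) uses polynomial space.

In general $\log B=2^{\mathrm{poly}}$. Let $\bar J=B^{O(h^2)}$ bound all the brackets in (B3). Then $J_t(x)\ge j$ if and only if at least $jm_t$ pairs $(\xi,i)$ with $1\le i\le\bar J$ satisfy

$$J_{t+1}(y)\ge i-c_t(x,y,\xi)\quad\text{for all grid points } y.$$

Thus each stage contributes two counting quantifiers over strings of length $2^{\mathrm{poly}}$, with thresholds computable in time $2^{\mathrm{poly}}$. Strings that code no grid point are given a constant value by means of the thresholds $0$ and $2^n+1$. The negation of a counting statement is a counting statement about the negated terms.

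Finally, $J_2(x')>J_2(x'')$ if and only if more than $\bar J$ of the $2\bar J$ statements

$$J_2(x')\ge i,\qquad J_2(x'')<i\qquad(1\le i\le\bar J)$$

are true. This takes one more counting quantifier, so the comparison problem belongs to CEXP. ∎

## References

[1] P. D. Azar and S. Micali, *Rational proofs*, Proc. 44th ACM Symposium on Theory of Computing, 2012, pp. 1017–1028.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[3] A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski, *Adjustable robust solutions of uncertain linear programs*, Math. Program., 99 (2004), pp. 351–376.

[4] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[5] L. Boveroux, M. Carvalho, A. Lodi and Q. Louveaux, *On the complexity of linear programs with parametric constraint matrices*, arXiv:2610.20422, 2026.

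[6] F. Cucker and I. Briquel, *A note on parallel and alternating time*, J. Complexity, 23 (2007), pp. 594–602.

[7] G. B. Dantzig, *Linear programming under uncertainty*, Management Sci., 1 (1955), pp. 197–206.

[8] M. Dyer and L. Stougie, *Computational complexity of stochastic programming problems*, Math. Program., 106 (2006), pp. 423–432.

[9] M. J. Fischer and M. O. Rabin, *Super-exponential complexity of Presburger arithmetic*, SIAM–AMS Proc., 7 (1974), pp. 27–41.

[10] C. Grüne, B. Johannes, J. B. Orlin and L. Wulf, *Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP*, arXiv:2602.12350, 2026.

[11] G. A. Hanasusanto, D. Kuhn and W. Wiesemann, *A comment on "Computational complexity of stochastic programming problems"*, Math. Program., 159 (2016), pp. 557–569.

[12] R. Impagliazzo and R. Paturi, *On the complexity of k-SAT*, J. Comput. System Sci., 62 (2001), pp. 367–375.

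[13] R. Kannan, *Circuit-size lower bounds and non-reducibility to sparse sets*, Inform. and Control, 55 (1982), pp. 40–56.

[14] P. Koiran, M. Cosnard and M. Garzon, *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci., 132 (1994), pp. 113–128.

[15] V. L. Levin, *Application of E. Helly's theorem to convex programming, problems of best approximation and related questions*, Math. USSR-Sb., 8 (1969), pp. 235–247.

[16] T. Matsui, *NP-hardness of linear multiplicative programming and related problems*, J. Global Optim., 9 (1996), pp. 113–119.

[17] I. Parberry and G. Schnitger, *Parallel computation with threshold functions*, J. Comput. System Sci., 36 (1988), pp. 278–302.

[18] M. Poss, J. Kurtz, M. Goerigk and D. Henke, *The complexity landscape of robust (integer) linear programming*, arXiv:2608.21574, 2026.

[19] W. J. Savitch, *Relationships between nondeterministic and deterministic tape complexities*, J. Comput. System Sci., 4 (1970), pp. 177–192.

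[20] M. Schaefer and D. Štefankovič, *Fixed points, Nash equilibria, and the existential theory of the reals*, Theory Comput. Syst., 60 (2017), pp. 172–193.

[21] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[22] A. Shapiro and A. Nemirovski, *On complexity of stochastic programming problems*, Continuous Optimization, V. Jeyakumar and A. Rubinov, eds., Springer, New York, 2005, pp. 111–146.

[23] D. W. Walkup and R. J.-B. Wets, *Stochastic programs with recourse*, SIAM J. Appl. Math., 15 (1967), pp. 1299–1314.
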